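# Why Conservation Laws? A Classification of Learnable Reaction Theories with Hidden Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte showed that assuming conservation principles makes reliable inquiry into particle reactions possible. This paper proves a converse. I consider theories that constrain the net counts of finitely many particle species and allow the null reaction. A *framework* is any class of such theories that is closed under conjunction and under reclassifying species, which includes hiding them. Every framework satisfies exactly one of two alternatives. Either it fits every finite record of which decays of a given particle do and do not occur, or all its theories are conservation theories with hidden particles, supplemented by a finite table of permitted counts modulo one fixed integer. No definability or computability assumption is needed.

For the case in which all reactions are observable, I also classify the frameworks that permit reliable inquiry for every number of species. Up to a modulus, the only further laws they can contain are conservation principles whose hidden particles are emitted but never absorbed. These further laws are incompatible with ordinal bounds on mind changes. When such bounds exist for every number $n$ of species, the least is exactly $\omega\cdot n$.

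## 1 The Choice of a Kind of Law

Before a scientist can infer a law from evidence, she has to decide what kind of law to look for. Particle physicists who want to separate possible from impossible reactions look for conserved quantities. When the quantities fail to balance, they are prepared to posit undetected particles. Can epistemology say anything in favour of this choice?

Schulte ([2000]) gave part of the answer. Without background assumptions, no method is guaranteed to converge to an empirically adequate theory of reactions. On the assumption that some conservation theory is adequate, there is such a method. So conservation principles suffice for reliable inquiry.

A means-ends vindication needs more, since other kinds of law might serve as well. Schulte considers searching for the weakest assumption that would do. He sets the idea aside because of Kelly's result that there typically is none (Kelly [1996]), and he traces the plausibility of conservation principles to the history of physics. He also raises the worry that hidden particles might let a theorist accommodate any evidence at all. His reply applies to conservation theories, and leaves open how their rivals would fare.

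This paper settles both matters for classes of theories that are closed under a few ordinary operations. A theorist should be able to assert two laws together. She should be able to add a species, to treat two species as one, to divide one into two, and to declare a species undetected. I call a class with these closure properties a *framework*. Its laws may be nonlinear or even uncomputable.

The main result concerns a small empirical question: into how many pions can a given particle decay? Suppose that a framework excludes just one finite pattern of answers. Then all its theories, for any number of species, are conservation theories with hidden particles, up to a finite table modulo a fixed integer (Theorem 3). Thus a single valid inference from observed to unobserved decays determines the form of every law in the framework. A second result classifies the frameworks that allow reliable inquiry, and those that allow steady convergence, when all reactions are observable (Theorem 6).

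## 2 Conservation Principles and Learnability

Later work on Schulte's problem has kept the assumption of conservation and improved the inferences. Schulte ([2009]) uses the Smith normal form to decide in polynomial time when hidden particles are needed. Helmbold *et al.* ([1992]) had studied closest-fit inference for integer lattices. Stephan and Ventsov ([2001]) relate the learnability of algebraic substructures to chain conditions, and Luo and Schulte ([2006]) characterize ordinal mind change bounds for arbitrary classes. The positive results in Section 4, and the calculation of $\omega\cdot n$, are routine applications of these ideas. The new results run in the opposite direction, from the possibility of inductive success to algebraic structure.

Conjunction and hiding are the operations of *primitive positive* definition. Since Geiger ([1968]) it has been standard to study such definitions through the operations that preserve the defined relations, and I borrow this idea. Over finite domains it has led to a classification of efficient learnability (Idziak *et al.* [2010]; Chen and Valeriote [2019]). There each number of variables admits only finitely many hypotheses, so learnability in the limit is not at issue.

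Over the integers, the closest classifications known to me begin by assuming that the relations are well behaved. Bodirsky *et al.* ([2018]) prove a complexity dichotomy for relations definable from addition and $1$. Conant ([2018]) classifies the expansions of the additive group within Presburger arithmetic, and Alouf ([2020]) studies dp-minimal expansions. An argument for conservation laws cannot assume that their rivals are well behaved. Theorem 4 below applies to arbitrary sets of integer vectors.

## 3 Theories, Frameworks and Evidence

As in Schulte's analysis, a **reaction** among $n$ species is represented by a vector in $\mathbb Z^n$. Its $i$-th entry counts the reagents of species $i$ minus the products of species $i$. With two species $K$ and $\pi$, the decay of a $K$ into $t$ pions is $(1,-t)$. A **theory** is a set $X\subseteq\mathbb Z^n$ of allowed reactions. I assume throughout that every theory allows the null reaction $0$.

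A partial function $f$ from $\{1,\dots,n\}$ to $\{1,\dots,k\}$ determines a **reclassification**
$$f_*:\mathbb Z^n\to\mathbb Z^k,\qquad (f_*x)_j=\sum_{i:\,f(i)=j}x_i .$$
Taking the image of a theory under $f_*$ hides the species on which $f$ is undefined and merges those with the same value. Taking a preimage splits species, or adds species about which the theory is silent.

A **framework** $\mathcal F$ consists of a class $\mathcal F_n$ of theories in $\mathbb Z^n$ for each $n$, such that

1. $\mathbb Z^n\in\mathcal F_n$;
2. if $X,Y\in\mathcal F_n$, then $X\cap Y\in\mathcal F_n$;
3. images and preimages of theories in $\mathcal F$ under reclassifications are in $\mathcal F$.

An **inference problem** for $\mathcal F$ specifies $n$ and a set $O\subseteq\mathbb Z^n$ of observable reactions, with $0\in O$. A **stream** for $X\in\mathcal F_n$ is an infinite sequence with range $X\cap O$. A **method** maps finite sequences of reactions to conjectures; it need not be computable. It is **reliable** if, on every stream for every $X\in\mathcal F_n$, its conjecture is $X\cap O$ from some time on (Gold [1967]). The **decay problem** has the two species $K,\pi$, and
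$$O=\{0\}\cup\{(1,-t):t\ge1\}.$$

Following Freivalds and Smith ([1993]), I measure steadiness by ordinals. A method has **mind change bound** $\alpha$ if the finite initial segments of streams can be labelled with ordinals at most $\alpha$, so that the label never increases as evidence is added and decreases whenever the conjecture changes. A method with bound $\omega$, for example, must say at its first revision how many more it may need.

## 4 Conservation Principles With a Modulus

Write $\langle X\rangle$ for the group generated by $X$, write $\mathbb N[X]$ for the set of finite sums of members of $X$, and let $mX=\{mx:x\in X\}$. For $m\ge1$, define two classes of theories:

- $\mathcal C_m$ contains the theories $X$ with $X+m\langle X\rangle=X$.
- $\mathcal E_m$ contains the theories $G+m\mathbb N[G]$, where $G$ is finite and contains $0$.

The members of $\mathcal C_1$ are the subgroups of $\mathbb Z^n$. By Schulte's Proposition 3, these are exactly the empirical contents of conservation theories with hidden particles.

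To interpret $\mathcal C_m$, take a basis $b_1,\dots,b_r$ of $\langle X\rangle$. Give each visible species its own conserved quantity, and let hidden species $j$ carry the quantities $b_j$. A reaction $x=\sum y_jb_j$ then balances by a net emission of $y_j$ particles of each hidden species $j$. If $X\in\mathcal C_m$, whether $X$ allows $x$ depends only on the $y_j$ modulo $m$. So $X$ is a conservation theory together with a finite table of permitted residues.

In the same way, $\mathcal E_1$ consists of the conservation theories whose hidden particles occur only among the products. It includes one-way laws, which say that some integer-valued quantity never increases. The class $\mathcal E_m$ is the corresponding variant with a modulus.

**Proposition 1**

1. *Every framework is closed under images and preimages under integer linear maps, and includes $\mathcal C_1$.*
2. *The classes $\mathcal C_m$ and $\mathcal E_m$ are frameworks, and $\mathcal C_m\subseteq\mathcal E_m$.*

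In both classes a theorist succeeds by conjecturing the closest fit to her evidence.

**Proposition 2**

1. *If $\mathcal F\subseteq\mathcal C_m$, every inference problem for $\mathcal F$ with $n$ species has a reliable method with mind change bound $\omega\cdot n$.*
2. *If $\mathcal F\subseteq\mathcal E_m$, every inference problem for $\mathcal F$ with $O=\mathbb Z^n$ has a reliable method.*

The proofs of these and all later results are in Section 9.

## 5 Reliable Inquiry Into Decays

A **decay record** is a pair $(A,B)$ of disjoint finite sets of positive integers. A framework **fits** the record if one of its theories allows the decay $(1,-t)$ for every $t\in A$ and forbids it for every $t\in B$.

Consider the law that the net count of some species is always $0$ or $1$. This law forbids a great deal. Yet a theorist who is free to use it can fit any record. If $A=\{t_1,\dots,t_k\}$, she posits $k$ hidden species whose counts $y_j$ obey the law, and adds the conservation principles
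$$x_K=\sum_j y_j,\qquad x_\pi=-\sum_j t_jy_j .$$
Her theory allows exactly the decays in $A$. The main theorem says that every law outside the classes $\mathcal C_m$ has this defect.

**Theorem 3** *For every framework $\mathcal F$, exactly one of the following holds.*

1. *$\mathcal F$ fits every decay record.*
2. *$\mathcal F\subseteq\mathcal C_m$ for some $m$.*

*If $\mathcal F$ fails to fit $(A,B)$, one may take $m$ to be the least common multiple of $2$ and the differences $t-v$ with $t\in A$, $v\in B$.*

The theorem comes from a fact about sets of integer vectors. An **affine system** $\mathcal A$ consists of a class $\mathcal A_n$ of subsets of $\mathbb Z^n$ for each $n$. It must contain each $\mathbb Z^n$ and be closed under binary intersections and under images and preimages by integer affine maps. Its members need not contain $0$.

**Theorem 4** *Let $\mathcal A$ be an affine system and $T$ a finite set of nonzero integers. Suppose that every member of $\mathcal A_1$ that includes $T$ contains $0$. Let $m$ be the least common multiple of $2$ and the members of $T$. Then every member of $\mathcal A$ is closed under*
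$$(x,y,z)\mapsto x+m(y-z).$$

The hypothesis is weak. It might say only that any set containing $-2$, $-1$ and $1$ contains $0$. This inference never leads beyond the range of the observations, and a sparse set may give it no direct application. The proof first uses hidden variables and a vanishing determinant to find long arithmetic progressions in every member of $\mathcal A_1$ with two elements. A probabilistic construction then extends long progressions to entire residue classes. Finally, an arithmetic argument bounds the modulus.

Thus for a framework, several quite different demands coincide.

**Corollary 5** *The following conditions on a framework $\mathcal F$ are equivalent.*

1. *There is a decay record that $\mathcal F$ does not fit.*
2. *The decay problem for $\mathcal F$ has a reliable method.*
3. *$\mathcal F\subseteq\mathcal C_m$ for some $m$.*
4. *For every $n$, every inference problem for $\mathcal F$ with $n$ species has a reliable method with mind change bound $\omega\cdot n$.*

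So a theorist whose framework can settle the decay problem, however slowly, can settle all the other problems with an ordinal bound on her revisions.

## 6 Reliable and Steady Inquiry Into All Reactions

A theorist may hope that other reactions will tell her what decays alone cannot. To some extent she is right. The framework $\mathcal E_1$ contains the theory $\mathbb N=\{0,1,2,\dots\}$, which lies in no $\mathcal C_m$. So $\mathcal E_1$ fits every decay record. Nevertheless it permits reliable inquiry when all reactions are observable. Up to a modulus, nothing more is gained.

**Theorem 6** *Let $\mathcal F$ be a framework, and consider its inference problems with $O=\mathbb Z^n$.*

1. *There is a reliable method for every $n$ $\iff$ $\mathcal F\subseteq\mathcal E_m$ for some $m$.*
2. *There is a reliable method with an ordinal mind change bound for every $n$ $\iff$ $\mathcal F\subseteq\mathcal C_m$ for some $m$. In that case the least bound for $n$ species is exactly $\omega\cdot n$.*

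The methods for different $n$ may be unrelated and uncomputable. Even so, one modulus works for all $n$, and the elementary closest-fit methods of Proposition 2 can replace them.

There is still no weakest background assumption, because the modulus can always be raised. For instance, $\{0,1\}+3m\mathbb Z$ belongs to $\mathcal C_{3m}$ but not to $\mathcal E_m$. Among frameworks, however, we now know how far the weakenings can go.

## 7 The Role of Hidden Particles

Hidden particles are essential to these results. Consider the theories defined by systems of polynomial equations of degree at most two without constant terms. They are closed under conjunction and preimages. They exclude decay records, since any three allowed pion numbers entail all the others. The method that retains every equation satisfied by the evidence is reliable. It changes its mind at most $n(n+3)/2$ times, because each change lowers the dimension of the space of equations. Yet this class contains $\{0,1\}$, which lies in no $\mathcal E_m$.

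So as long as every species is visible, these aims of inquiry do not exclude quadratic laws. They exclude them once the theorist may also apply her laws to species that she cannot detect.

Three limits of the argument deserve mention. First, theories depend only on net counts. Laws about energies, rates, or the need for a catalyst lie outside the model. Second, a framework places no bound on the finite number of hidden species or conjuncts that a theory may use. A theorist who accepts such a bound has other options. Third, the results do not show that nature obeys conservation laws. They show what a framework must be like for inquiry within it to carry a guarantee of success.

## 8 Conclusion

Schulte established that conservation principles are a means to reliable inquiry. For theories of net counts, closed under conjunction and reclassification, they are close to being the only means. Excluding one decay record forces conservation theories with a modulus. If all reactions are observable, reliable inquiry for every number of species admits one-way laws as well, and steady convergence removes them again. Within this model, the aims of inquiry constrain the kind of law that a theorist should look for, as well as her choice among laws of that kind.

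## 9 Proofs

### 9.1 Frameworks and closest fit

**Proof of Proposition 1.** *Part 1.* The theory $\{0\}\subseteq\mathbb Z$ is the image of $\mathbb Z$ under the reclassification given by the empty partial function. Its preimages include the relations $x+y=0$ and $x+y+z=0$. By adding variables, conjoining and hiding, we obtain $x=y$ and $x+y=z$, and hence the graph of any integer linear map. An image or preimage under that map is a projection of the intersection of the graph with a cylinder. Every subgroup is a linear image of some $\mathbb Z^r$. It also follows that frameworks are closed under products and sums of theories.

*Part 2.* A theory is in $\mathcal C_m$ just in case it is closed under $x+my$ and $x-my$. Intersections, linear images and linear preimages preserve each of these properties. So $\mathcal C_m$ is a framework.

Let $\operatorname{cone}(X)$ be the set of nonnegative rational combinations of members of $X$. I claim that for a theory $X$,
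$$X\in\mathcal E_m\iff X+mX\subseteq X\ \text{ and }\operatorname{cone}(X)\text{ is finitely generated.}\tag{1}$$
The forward direction is immediate. Conversely, choose a finite $G\subseteq X$ that generates the cone. Every integer point of the cone has the form $r+m\sum_g b_gg$, with $b\in\mathbb N^G$ and $r$ in a fixed finite set. For each $r$, the set of $b$ that give members of $X$ has finitely many minimal elements, by Dickson's lemma. Let $H$ contain the corresponding members of $X$, together with $G$ and $0$. Then $X=H+m\mathbb N[H]$.

If $X+mX\subseteq X$, then $m\mathbb N[X]\subseteq X$. So every point of $\operatorname{cone}(X)$ has a positive multiple $p$ with $\mathbb Np\subseteq X$. For such theories, forming cones therefore commutes with intersections, linear images and linear preimages. These operations preserve finitely generated rational cones, so $\mathcal E_m$ is a framework by (1). Finally, the cone of a theory in $\mathcal C_m$ is a linear space, so (1) gives $\mathcal C_m\subseteq\mathcal E_m$. $\square$

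**Proof of Proposition 2.** Let $X$ be the true theory, and let $H$ be the set of reactions observed so far, together with $0$.

*Part 1.* Form $Y=H+m\langle H\rangle$, the least member of $\mathcal C_m$ that includes $H$, and conjecture $Y\cap O$. Let $r$ be the rank of $\langle Y\rangle$. Let $s$ be the number of members of $\mathcal C_m$ of rank $r$ that properly include $Y$. Each of these is a union of cosets of $m\langle Y\rangle$ among the integer points of the rational span of $Y$. Hence $s$ is finite.

The label $\omega\cdot(n-r)+s$ starts at $\omega\cdot n$ and decreases whenever $Y$ grows. So $Y$ is eventually constant. Its final value satisfies $X\cap O\subseteq Y\subseteq X$, so the final conjecture is correct.

*Part 2.* Conjecture $H+m\mathbb N[H]$. If $X=G+m\mathbb N[G]$, the conjecture is always included in $X$, and it equals $X$ once $G\subseteq H$. $\square$

### 9.2 Affine systems

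Fix $\mathcal A$, $T$ and $m$ as in Theorem 4. Singletons belong to $\mathcal A$, so $|T|\ge2$. Put $\sigma=\sum_{u\in T}|u|$. Call $a\in\mathbb Z^T$ **balanced** if
$$\sum_{u\in T}a_u=1\qquad\text{and}\qquad\sum_{u\in T}u\,a_u=0 .$$
Given balanced vectors $a^1,a^2,\dots$, the **weight** of a word $w\in T^d$ is $a_w=a^1_{w_1}\cdots a^d_{w_d}$. We have
$$\sum_w a_w=1,\qquad \sum_w a_w\,\lambda(w)\,w_i=0\tag{2}$$
whenever the function $\lambda$ does not depend on the $i$-th letter.

**Lemma 7** *Let $X\in\mathcal A_n$ and let $G\subseteq X$ be finite. There are balanced vectors $a^1,a^2,\dots$, all with the same pattern of positive, negative and zero entries, such that*
$$\sum_{w\in T^d}a_wz(w)\in X$$
*for every $d$ and every function $z:T^d\to G$.*

**Proof.** Consider
$$P=\Big\{a\in\mathbb Z^T:\ \sum_u a_u=1,\ \text{ and }\sum_u a_ux_u\in X\text{ for all }(x_u)\in G^T\Big\}.$$
This is a finite intersection of preimages of members of $\mathcal A$, so it belongs to $\mathcal A$. It contains every unit vector. Its image under $a\mapsto\sum u\,a_u$ therefore includes $T$, and so contains $0$. Thus $P$ contains a balanced vector.

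Put $G_0=G$. Given a finite $G_{i-1}\subseteq X$, choose a balanced $a^i$ for it in this way. Let $G_i$ be the set of all sums $\sum_u a^i_ux_u$ with $x_u\in G_{i-1}$. Then $G_i$ is finite and $G_{i-1}\subseteq G_i\subseteq X$.

For any indices $i_1<\dots<i_d$, summing over one letter at a time shows that
$$\sum_w a^{i_1}_{w_1}\cdots a^{i_d}_{w_d}\,z(w)\in G_{i_d}.$$
Now pass to an infinite subsequence with a constant sign pattern. $\square$

**Lemma 8** *If $X\in\mathcal A_1$ has at least two elements, then it is unbounded above and below, and it contains arbitrarily long nonconstant arithmetic progressions.*

**Proof.** Let $x<y$ be in $X$, and apply Lemma 7 to $\{x,y\}$. Since $0\notin T$, a balanced vector is not a unit vector. Its integer entries sum to $1$, so one of them is negative. Let $b$ be a negative entry of $a^1$. Then $X$ contains $bx+(1-b)y>y$ and $by+(1-b)x<x$. So $X$ has no greatest or least element.

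Let $S$ be the common support of the $a^i$, and let $k=|S|\ge2$. Divide the indices $i$ into consecutive blocks of length $k$. For block $j$, the square matrix $(a^i_u)$, with $u\in S$, annihilates the nonzero vector $(u)_{u\in S}$. Its determinant is therefore zero. Hence, within this block, the words that are even permutations of $S$ have the same total weight $\mu_j$ as those that are odd permutations. All these weights are nonzero and have the same sign, because the sign pattern is constant. So $\mu_j\ne0$.

Take $s$ blocks. Each choice of a parity for every block determines a set of words of length $sk$. These $2^s$ sets are disjoint, and each has total weight $\mu=\mu_1\cdots\mu_s\ne0$. Let $z$ equal $y$ on $l$ of the sets and $x$ on all other words. By Lemma 7 and (2),
$$x+l\mu(y-x)\in X\qquad(0\le l\le2^s).\qquad\square$$

The next lemma constructs a function whose weighted sum vanishes for every choice of balanced vectors, although all its values lie near two prescribed numbers. It uses two standard results.

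- *Hoeffding's inequality* ([1963]). A sum of $k$ independent variables of mean zero, each at most $c$ in absolute value, exceeds $1$ in absolute value with probability at most $2\exp(-1/(2kc^2))$.
- *The local lemma* (Erdős and Lovász [1975]). Suppose that each of finitely many events has probability at most $p$, and is independent of the collection of all but at most $D\ge1$ of the others. If $4pD\le1$, then with positive probability none occurs.

The rounding argument is that of Beck and Fiala ([1981]).

**Lemma 9** *Let $A<0<B$ be integers. There are $d$ and functions $\lambda_1,\dots,\lambda_d:T^d\to\mathbb Z$, with $\lambda_i$ independent of the $i$-th letter, such that for every $w\in T^d$ the sum $\sum_i\lambda_i(w)w_i$ is within $\sigma+1$ of $A$ or of $B$.*

**Proof.** I first find real-valued functions. Choose independent random variables $\xi(w)\in\{A,B\}$ of mean zero, one for each $w\in T^d$. Write $w[i,u]$ for the result of replacing the $i$-th letter of $w$ by $u$. Put
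$$\lambda_i(w)=\frac1d\sum_{u\in T}\frac{\xi(w[i,u])}{u}.$$
This does not depend on $w_i$, and
$$\sum_i\lambda_i(w)w_i=\xi(w)+\frac1d\sum_i\sum_{u\ne w_i}\frac{w_i}{u}\,\xi(w[i,u]).$$

The error term on the right is a sum of fewer than $d|T|$ independent variables of mean zero. Each is at most $\sigma(B-A)/d$ in absolute value. So the error exceeds $1$ in absolute value with probability at most $2e^{-\gamma d}$, where $\gamma>0$ does not depend on $d$.

This bad event depends only on the variables at words that differ from $w$ in one letter. It is therefore independent of the collection of bad events for words that differ from $w$ in more than two letters. At most $(d|T|)^2$ words remain. For large $d$, the local lemma gives an outcome in which every error is at most $1$ in absolute value. Fix such an outcome.

It remains to round. Regard the values of the $\lambda_i$ as variables, one for each position $i$ and each choice of the other letters. A variable occurs in exactly $|T|$ of the sums $\sum_i\lambda_i(w)w_i$, and the absolute values of its coefficients total $\sigma$.

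Call a variable *live* if its value is not an integer. Call a sum *heavy* if the absolute values of the coefficients of its live variables total more than $\sigma$. As long as there are live variables, counting shows that they outnumber the heavy sums. So we can move the live variables in a nonzero direction that leaves all heavy sums unchanged. Move until one of them first reaches an integer, and repeat until none is live.

Each variable stays between the two integers that originally enclosed it. A sum changes only after it ceases to be heavy, and from then on it changes by at most $\sigma$. $\square$

**Lemma 10** *If $X\in\mathcal A_1$ contains $2\sigma+4$ consecutive integers, then $X=\mathbb Z$.*

**Proof.** The set
$$Y=\{y:\ y+j\in X\text{ for all integers }j\text{ with }|j|\le\sigma+1\}$$
belongs to $\mathcal A_1$ and has at least two elements. By Lemma 8 it is unbounded in both directions. Given $t\in\mathbb Z$, choose $A<0<B$ with $t+A,\ t+B\in Y$. With the functions from Lemma 9, every value of
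$$z(w)=t+\sum_i\lambda_i(w)w_i$$
lies in $X$. Apply Lemma 7 to the finite set of these values. By (2), $t=\sum_wa_wz(w)\in X$. $\square$

The next lemma bounds the modulus. Its first step is a familiar device in the study of idempotent linear operations (cf. Szendrei [1976]).

**Lemma 11** *If $X\in\mathcal A_n$ is closed under $x+q(y-z)$ for some $q\ge1$, then it is closed under $x+m(y-z)$.*

**Proof.** Assume that $X$ is nonempty. The integers $b$ for which $X$ is closed under $x+b(y-z)$ form a group $r\mathbb Z$, with $r\ge1$. We must show that $r$ divides $m$.

Let $L=\langle X-X\rangle$. Then $X$ is a finite union of cosets of $rL$. Apply Lemma 7 to a set of representatives, and put $a=a^1$. Changing any $x_u$ by an element of $rL$ changes $\sum a_ux_u$ by an element of $rL$. Hence $\sum a_ux_u\in X$ for all choices of $x_u\in X$.

Let $\beta$ be the sum of the entries of $a$ over any subset of $T$. Then $X$ is closed under $\beta x+(1-\beta)y$. Compose this operation with itself to depth $d=r+2$. The resulting coefficients sum to $1$, and at least $d$ of them equal $b=\beta^{d-1}(1-\beta)$. Put $y$ at one such input, $z$ at $r-1$ others, and $x$ everywhere else. The output is
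$$x+b(y-z)+rb(z-x).$$
The last term lies in $rL$, so $X$ is closed under $x+b(y-z)$. Thus $r$ divides $\beta^{d-1}(1-\beta)$. By symmetry it divides $\beta(1-\beta)^{d-1}$. Since $\beta$ and $1-\beta$ are coprime, $\beta$ is congruent to $0$ or $1$ modulo each prime power $p^j$ dividing $r$.

Suppose that $p^j>2$. Modulo $p^j$, each entry $a_u$ is $0$ or $1$. No two entries are $1$, since their sum would be neither $0$ nor $1$. The entries sum to $1$, so exactly one $a_u$ is $1$. The second balance equation now shows that $p^j$ divides this $u$. Hence every prime power dividing $r$ divides $m$. $\square$

**Proof of Theorem 4.** A *residue class* is a set $s+q\mathbb Z$ with $q\ge1$.

*Step 1: Every $X\in\mathcal A_1$ with at least two elements includes a residue class.* By Lemma 8, $X$ contains a progression $s,s+q,\dots$ with $2\sigma+4$ terms and $q\ge1$. Apply Lemma 10 to $\{t:s+qt\in X\}$.

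*Step 2: Every $X\in\mathcal A_1$ that contains $0$ and $1$ includes $m\mathbb Z$.* For every $q\ge1$, the set $X+mq\mathbb Z$ belongs to $\mathcal A_1$ and satisfies the hypothesis of Lemma 11. It contains $0$ and $1$, so it includes $m\mathbb Z$. It follows that
$$Y=\{t:mt\in X\}$$
meets every residue class. So does each translate $Y-j$. Since a residue class splits into two smaller ones, each of these intersections has at least two elements.

By Step 1, every residue class therefore includes a residue class that lies within $Y-j$. Choose residue classes
$$R_1\supseteq R_2\supseteq\dots\supseteq R_{2\sigma+4}\qquad\text{with }R_j\subseteq Y-j .$$
If $t$ is in the last of them, then $t+1,\dots,t+2\sigma+4$ all belong to $Y$. Lemma 10 gives $Y=\mathbb Z$.

*Step 3: The general case.* Let $X\in\mathcal A_n$. For $p,p'\in X$, apply Step 2 to $\{t:p+t(p'-p)\in X\}$. This shows that $p+t(p'-p)\in X$ for all $t\in m\mathbb Z$.

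Now let $x,y,z\in X$, and translate so that $x=0$. Then $X$ contains $p=-m^2y$ and $p'=-m(m-1)z$. So it contains
$$p+m(p'-p)=m^2(m-1)(y-z).$$
Undoing the translation, $X$ is closed under $x+q(y-z)$ with $q=m^2(m-1)$. Since $m\ge2$, we have $q\ge1$, and Lemma 11 completes the proof. $\square$

### 9.3 Decays

**Proof of Theorem 3.** Let $\mathcal A_n$ consist of the slices $\{x:(1,x)\in X\}$ with $X\in\mathcal F_{n+1}$. An affine map $x\mapsto Mx+b$ extends to the linear map $(s,x)\mapsto(s,Mx+sb)$. So $\mathcal A$ is an affine system by Proposition 1. It includes $\mathcal F$, since $X$ is the slice of $\mathbb Z\times X$. It is closed under reflection, so $\mathcal A_1$ consists exactly of the sets $\{t:(1,-t)\in X\}$ with $X\in\mathcal F_2$.

Suppose that $\mathcal F$ does not fit $(A,B)$. Then some $v\in B$ belongs to every member of $\mathcal A_1$ that includes $A$; otherwise a finite intersection would fit the record. By translation, the hypothesis of Theorem 4 holds for $T=A-v$. Hence every theory in $\mathcal F$ is closed under $x+m(y-z)$ for the modulus of Theorem 4, and so for its multiple specified in Theorem 3. As theories contain $0$, this gives $\mathcal F\subseteq\mathcal C_m$.

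Conversely, a theory in $\mathcal C_m$ that allows decays into one and two pions allows the decay into $m+2$ pions. So the alternatives exclude each other. $\square$

A **tell-tale** for a member $X$ of a class is a finite $D\subseteq X$ such that every member that includes $D$ includes $X$. The next lemma is Angluin's ([1980]) necessary condition, specialized to classes closed under intersection.

**Lemma 12** *If an inference problem for a framework has a reliable method, then every member of $\{X\cap O:X\in\mathcal F_n\}$ has a tell-tale in that class.*

**Proof.** Suppose that $Y$ has none. By closure under intersection, every finite subset of $Y$ lies in a member $Y'\subsetneq Y$. An inductive demon chooses such a $Y'$ for the evidence so far, and continues with a stream for $Y'$ until the method conjectures $Y'$. He then presents the next element in a fixed enumeration of $Y$, and repeats. The resulting stream has range $Y$, and the method errs on it infinitely often. $\square$

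**Proof of Corollary 5.** Theorem 3 gives $1\Rightarrow3$, Proposition 2 gives $3\Rightarrow4$, and $4\Rightarrow2$ is trivial. Given 2, apply Lemma 12 to $O=\mathbb Z^2\cap O$. There is a finite set $A$ of pion numbers such that any theory in $\mathcal F_2$ allowing these decays allows all decays. So $\mathcal F$ does not fit $(A,\{v\})$ for any positive $v\notin A$. $\square$

### 9.4 All reactions

**Proof of Theorem 6.** Proposition 2 gives both implications from right to left. For the converses, suppose that there is a reliable method for every $n$. In the two cases below, 'theory' means a theory in $\mathcal F$. By Lemma 12 every theory has a tell-tale, from which we may omit $0$.

**Case 1: There is a theory $U$ with $\{0,1\}\subseteq U\subseteq\mathbb N$.** I show that $\mathcal F\subseteq\mathcal E_m$ for some $m$, and that there is no ordinal mind change bound for $n=2$.

If $U$ were finite, sums of copies of $U-U$ would be finite theories including any given finite set of integers. Then $\mathbb Z$ would have no tell-tale. So $U$ is infinite. Let $D\subseteq\mathbb N^2\setminus\{0\}$ be a tell-tale for $U\times U$, and choose $t\in U$ with $(1,t)\notin D$.

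For any theory $X$ and any tuple $(x_u)\in X^D$, the set
$$\Big\{a\in U^D:\sum_u a_ux_u\in X\Big\}$$
is a theory containing the unit vectors. So is any finite intersection of such sets. The image of that intersection under $a\mapsto\sum a_uu$ includes $D$, and hence contains $(1,t)$. But the equation
$$\sum_{u\in D}a_uu=(1,t)$$
has only finitely many solutions in $\mathbb N^D$. Therefore one solution $a$ lies in all these sets, for all $X$ and all tuples.

The first coordinate of the equation shows that some entry of $a$ is $1$. Since $(1,t)\notin D$, another entry $m$ is positive. Setting the remaining inputs to $0$ gives $X+mX\subseteq X$ for every theory $X$.

If $G$ is a tell-tale for $X$, the theory $\sum_{g\in G}Ug$ includes $G$, and hence $X$. So $G$ generates $\operatorname{cone}(X)$. By (1), $\mathcal F\subseteq\mathcal E_m$.

The theories $X_j=\sum_{i=0}^jU\cdot(1,i)$ form a strictly increasing chain, since $(1,j+1)\notin X_j$. A demon can lead any reliable method to conjecture $X_0$, then $X_1$, and so on. Ordinal labels would have to decrease infinitely often. So there is no mind change bound.

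**Case 2: There is no such $U$.** I show that $\mathcal F\subseteq\mathcal C_m$ for some $m$.

Let $D\subseteq\mathbb Z^2\setminus\{0\}$ be a tell-tale for $\mathbb Z^2$. Choose $v=(1,t)$ parallel to no member of $D$. Let $m$ be the least common multiple of the nonzero integers $\det(u,v)$ for $u\in D$.

Fix a theory $X$ and put $L=\langle X\rangle$. For $x\in X$, the theory $\{s:sx\in X\}$ contains $0$ and $1$, so it contains a negative number. Hence $L=\mathbb N[X]$.

*An operation that preserves $X$.* Let $\Delta$ be a tell-tale for the product theory $X^D$. The vectors $a\in\mathbb Z^D$ such that $\sum a_ux_u\in X$ for all $(x_u)\in\Delta$ form a theory containing the unit vectors. Its image under $a\mapsto\sum a_uu$ includes $D$, and hence contains $v$. Fix such an $a$ with $\sum a_uu=v$, and define
$$f\big((x_u)_{u\in D}\big)=\sum_u a_ux_u .$$
The theory $f^{-1}(X)$ includes $\Delta$, and hence $X^D$. So $X$ is closed under $f$.

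Since the first coordinate of $v$ is $1$, the entries of $a$ have greatest common divisor $1$. For each $u$,
$$\det(u,v)=\sum_{u'\ne u}a_{u'}\det(u,u').$$
So $m$ is an integer combination of the entries other than $a_u$. Multiplying by $a_u$, and using the fact that the entries generate $\mathbb Z$, we obtain
$$m\in\big\langle\, a_ua_{u'}:u\ne u'\,\big\rangle.\tag{3}$$

When $f$ is composed with itself, the inputs are indexed by words over $D$. The coefficient of an input is the product of the $a_u$ over the letters of its word. Any input may be set to $0$.

*A subgroup within $X$.* By (3) there are $u\ne u'$ with $a_ua_{u'}\ne0$. The $2^s$ words formed from $s$ blocks, each $uu'$ or $u'u$, all have coefficient $q=(a_ua_{u'})^s$. Choose $s$ even, and so large that every member of a tell-tale for $L$ is a sum of $2^s$ members of $X$. The theory $\{y:qy\in X\}$ includes this tell-tale. So $q\ge1$ and $qL\subseteq X$.

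*Translating the subgroup.* Put $Q=qm$. Choose $d\ge Q+2$ divisible by Euler's totient $\varphi(Q)$. I claim that there are integers $0\le k_{uu'}<Q$ such that
$$\beta=\sum_ua_u^d+\sum_{u\ne u'}k_{uu'}\,a_u^{d-1}a_{u'}\equiv1\pmod Q,\tag{4}$$
where the superscripts denote powers. By the Chinese remainder theorem, it suffices to solve (4) modulo each maximal prime power $p^j$ dividing $Q$. If two entries $a_u,a_{u'}$ are prime to $p$, then $a_u^{d-1}a_{u'}$ is invertible, and we can solve for $k_{uu'}$. Otherwise exactly one entry is prime to $p$, and already $\sum a_u^d\equiv1\pmod{p^j}$.

Compose $f$ to depth two, and continue to depth $d$ below the inputs $uu$ only. The resulting operation has *short* inputs $uu'$ with $u\ne u'$, and *long* inputs of length $d$. The long inputs below $uu$ include the constant word $u\cdots u$. For each $u'\ne u$, they also include $d-2\ge Q$ words with one letter $u'$ and all other letters $u$.

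Given $x\in X$, put $x$ at the constant words and, for each pair $u\neq u'$, at $k_{uu'}$ words of the second kind. Put $0$ at the other long inputs. The long inputs then contribute $\beta x$.

First fill the short inputs with arbitrary elements of $qL$. By (3), $\beta x+QL\subseteq X$. By (4), this set is $x+QL$. Thus $X+QL=X$.

Next put $y\in X$ at one short input and $0$ at the others. Then $\beta x+a_ua_{u'}y\in X$, and so $x+a_ua_{u'}y\in X$. Since $L=\mathbb N[X]$, iteration gives $X+a_ua_{u'}L\subseteq X$ for all $u\ne u'$. By (3), $X+mL=X$. The number $m$ was chosen independently of $X$, so $\mathcal F\subseteq\mathcal C_m$.

Since $\mathcal C_m\subseteq\mathcal E_m$, the two cases establish both equivalences.

**The least bound.** Proposition 2 gives the upper bound $\omega\cdot n$. For the lower bound, recall that $\mathcal F_n$ contains every subgroup $L$ of $\mathbb Z^n$. Let $r$ be the rank of $L$. Let $i$ count, with multiplicity, the prime factors of the index of $L$ among the integer points of its rational span. Put $\rho(L)=\omega\cdot(n-r)+i$.

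For every $\alpha<\rho(L)$ there is a subgroup $L'\supsetneq L$ with $\alpha\le\rho(L')<\rho(L)$. If $i>0$, take one in which $L$ has prime index. If $i=0$, extend a basis of $L$ to a basis of $\mathbb Z^n$, and adjoin $2^j$ times a new basis vector, with $j$ large.

Consider a reliable method with ordinal labels. I claim that its label is at least $\rho(L)$ whenever the evidence lies in $L$ and it conjectures $L$. Argue by induction on $\rho(L)$. Given $\alpha<\rho(L)$, continue the evidence with a stream for $L'$. The method eventually changes its conjecture to $L'$, and its label is then at least $\rho(L')\ge\alpha$. So the earlier label exceeds $\alpha$, which proves the claim.

On the stream of null reactions the method eventually conjectures $\{0\}$. Its bound is therefore at least $\rho(\{0\})=\omega\cdot n$. $\square$
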